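\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A short proof of the stability conditions for a line distribution network with stochastic load demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electric vehicles arrive at $N$ charging stations on a line of identical resistive cables. Arrivals are Poisson with the same rate at each station, energy demands are exponential, and power is shared $\alpha$-fairly ($0<\alpha<\infty$) subject to a bound on the voltage drop. Christianen, Cruise, Janssen, Shneer, Vlasiou and Zwart proved that, under the \emph{Distflow} model, this system is stable below the maximal feasible arrival rate $\lambda_N^D$, and that $N^2\lambda_N^D$ converges to a constant given by the imaginary error function. We give a short, self-contained proof of their theorem, which also yields an error term $O(1/N)$. Taking the line current as the independent variable turns $N\sqrt{\lambda_N^D}$ into a Riemann sum for the integral that defines this function, so no differential equation has to be approximated or solved. We also give short proofs of their stability condition for the \emph{Linearized Distflow} model and of their comparison of the two models.
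\end{abstract}

\section{Introduction}

Charging electric vehicles (EVs) lowers the voltage along a distribution line, and only a limited drop is tolerated. The vehicles present at any moment must therefore share a limited supply of power. Since they arrive at random and need random amounts of energy, they form a queuing network, and one would like to know which arrival rates keep it stable.

Christianen et al.\ \cite{CCJSVZ} studied this question for $N$ stations on a line, with a common resistance $r$ between neighbors, a common Poisson arrival rate, exponential demands and $\alpha$-fair sharing. Let $\Delta\in(0,\frac12]$ be the tolerated relative voltage drop. Their main theorem states that, under the Distflow model, the network is stable for all arrival rates below a threshold $\lambda_N^D$, and that
\[
N^2\lambda_N^D\to\frac{\pi}{2r}\erfi^2\left(\sqrt{\ln\frac{1}{1-\Delta}}\right)\quad\text{as } N\to\infty .
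\]
The purpose of this paper is to prove this theorem in a simpler way.

\paragraph{Power flow models}
The Distflow model and its linearization go back to Baran and Wu \cite{BW}. On a resistive line, the former is a nonlinear second-order recursion for the voltages. A natural way to study a long line is to replace the recursion by a differential equation, as in \cite{WTC}, and the proof in \cite{CCJSVZ} takes this route. It extends the voltages to a function of a continuous variable and estimates the remainder in an integral equation. It then obtains uniform convergence from a contraction argument, repeated over successive subintervals, and solves the limiting equation. Finally, it uses a result on convergence of optimization problems to pass from the voltages to the thresholds. (Descriptions of \cite{CCJSVZ}, and the numbering of its results, refer to the arXiv version.)

We use none of these steps and work with the recursion at the threshold itself. Put $h=\sqrt{r\lambda_N^D}$, let $V_j$ be the voltages, and let $s_j=(V_j-V_{j-1})/h$ be the rescaled currents. The recursion then reads
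\[
\frac{V_{j+1}}{V_j}=1+s_{j+1}(s_{j+1}-s_j),\qquad h=V_j(s_{j+1}-s_j).
\]
Taking logarithms in the first identity and summing gives $V_j\approx e^{s_j^2/2}$. Summing the second then gives $Nh\approx\int_0^{s_N} e^{s^2/2}\,ds$, which is the desired formula. Section \ref{sec:proofD} supplies the error bounds.

The relation between squared current and logarithm of the voltage is conservation of energy, and it is not new. It is used for the limiting equation in \cite[Appendix D]{CCJSVZ}. A discrete version is derived in \cite[Section 6.2]{CJVZ}, in order to find the growth of $V_j$ as $j\to\infty$ under a fixed load. Our contribution is to combine this relation with the second identity above, which expresses the threshold directly as a sum.

\paragraph{Stability conditions for EV charging}
Carvalho et al.\ \cite{CBGK} observed a critical arrival rate in simulations, and Aveklouris et al.\ \cite{AVZ} analyzed EV charging as a resource-sharing network. Stability of $\alpha$-fair sharing was established by Bonald and Massouli\'e \cite{BM}; see \cite{BP} for non-convex rate regions. In \cite{CCJSVZ}, stability is deduced from an extension of a theorem of Shneer and Stolyar \cite{SS}. We prove the case that we need in Lemma \ref{lem:stability}. The Lyapunov function and the tangent inequality in that proof are taken from \cite{SS}. Apart from calculus, the only result we use without proof is Foster's criterion.

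The paper is organized as follows. Section \ref{sec:model} sets up the model, and Section \ref{sec:results} states the three theorems of \cite{CCJSVZ}. The stability condition for the Linearized Distflow model is proven in Section \ref{sec:proofL}, and the main theorem in Section \ref{sec:proofD}. The proof of the main theorem consists of Lemma \ref{lem:stability} and Section \ref{sec:proofD}. Appendix \ref{app:equivalence} checks that two ways of normalizing the voltages agree when $\Delta\le\frac12$, and Appendix \ref{app:comparison} compares the two models.

\paragraph{Notation}
We use bold letters for vectors and put $\mathbf 1=(1,\ldots,1)$, $\mathbb R_+=[0,\infty)$ and $\mathbb Z_+=\{0,1,\ldots\}$. The imaginary error function is $\erfi(z)=\frac{2}{\sqrt\pi}\int_0^z e^{u^2}du$. Constants implied by $O(\cdot)$ depend on $r$ and $\Delta$ only; in particular, they do not depend on $N$ or on the node $j$.

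\section{Model description}\label{sec:model}

We recall the model of \cite[Section 2]{CCJSVZ}. Throughout, we number the nodes from the far end of the line, as is done there after relabeling.

\subsection{Queuing model of EV-charging}\label{subsec:queue}

The stations are $0,\ldots,N-1$, and $\mathbf X(t)\in\mathbb Z_+^N$ records the number of EVs at each of them at time $t$.

\begin{assumption}
The stations receive independent Poisson streams of EVs, each of rate $\lambda>0$. Energy demands are independent and exponential with mean $1$.
\end{assumption}

Fix $\alpha\in(0,\infty)$. Let $U(y)=y^{1-\alpha}/(1-\alpha)$ if $\alpha\ne1$ and $U(y)=\ln y$ if $\alpha=1$, with $U(0)=-\infty$ when $\alpha\geq1$. Given a set $\mathcal C\subset\mathbb R_+^N$ of feasible allocations, the power supplied in state $\mathbf x$ is
\begin{equation}\label{eq:fair}
\mathbf p(\mathbf x)\in\argmax_{\mathbf p\in\mathcal C}\sum_{j:\,x_j>0}x_j\,U\!\left(\frac{p_j}{x_j}\right).
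\end{equation}
The objective is upper semicontinuous, so a maximizer exists when $\mathcal C$ is nonempty and compact, as it will be below. If there are several maximizers, we fix any one of them. Then $\mathbf X$ is a Markov process in which $x_j$ increases by one at rate $\lambda$ and, if $x_j>0$, decreases by one at rate $p_j(\mathbf x)$. \emph{Stability} means positive recurrence of $\mathbf X$.

\subsection{Distribution network model}

The nodes $0,\ldots,N$ lie on a line, and node $N$ is the root, which supplies the power.

\begin{assumption}
Every edge has resistance $r>0$ and no reactance. Voltages are real and positive, and station $j$ consumes only active power $p_j\ge0$.
\end{assumption}

The relative voltage drop from the root to the far end may be at most $\Delta\in(0,1)$. Equivalently, the ratio of these two voltages may be at most
\[
b:=\frac{1}{1-\Delta}>1.
\]

\subsection{Power flow models}

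\subsubsection{Distflow}
The current from node $j$ to node $j-1$ is $(V_j-V_{j-1})/r$, and station $j$ draws the current $p_j/V_j$. With the voltage at the far end normalized to $1$, the balance of currents gives
\begin{equation}\label{eq:distflow}
V_{-1}=V_0=1,\qquad V_{j+1}-V_j=V_j-V_{j-1}+\frac{rp_j}{V_j},\quad j=0,\ldots,N-1 .
\end{equation}
The auxiliary value $V_{-1}$ expresses that no current leaves the end of the line. By induction, all increments are nonnegative. Hence the $V_j=V_j(\mathbf p)$ are well-defined continuous functions on $\mathbb R_+^N$, and
\begin{equation}\label{eq:monotone}
1=V_0\le V_1\le\cdots\le V_N,\qquad V_{j+1}-V_j\ge\frac{rp_j}{V_j}.
\end{equation}
The constraint set is
\[
\mathcal C^D:=\{\mathbf p\in\mathbb R_+^N: V_N(\mathbf p)\le b\}.
\]
This is the set defined by (2.17), (2.18) and (2.26) in \cite{CCJSVZ}, where $\Delta\le\frac12$ is assumed. In that range, one obtains the same set by prescribing the voltage at the root instead; see Appendix \ref{app:equivalence}.

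\subsubsection{Linearized Distflow}
When line losses are neglected, the squared voltage drops along each edge by $2r$ times the power consumed beyond that edge. Station $j$ lies $N-j$ edges from the root, so the constraint set becomes
\[
\mathcal C^L:=\Big\{\mathbf p\in\mathbb R_+^N: 2r\sum_{j=0}^{N-1}(N-j)p_j\le b^2-1\Big\}.
\]

\section{Main results}\label{sec:results}

The following statements are Theorems 3.1--3.3 of \cite{CCJSVZ}. The error term in Theorem \ref{thm:D} is an addition, and the proofs work for all $\Delta\in(0,1)$. As in \cite{CCJSVZ}, the stability conditions are sufficient conditions; we make no claim about arrival rates at or above the thresholds.

\subsection{Stability conditions under the Linearized Distflow model}

\begin{theorem}\label{thm:L}
In the model of Section \ref{sec:model} with $\mathcal C=\mathcal C^L$, the process $\mathbf X$ is positive recurrent whenever
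\[
\lambda<\lambda_N^L:=\frac{b^2-1}{rN(N+1)} .
\]
\end{theorem}

In particular, $N^2\lambda_N^L\to\lambda_c^L:=(b^2-1)/r$ as $N\to\infty$.

\subsection{Stability conditions under the Distflow model}

Define the \emph{maximal feasible arrival rate} by
\begin{equation}\label{eq:threshold}
\lambda_N^D:=\sup\{\nu\ge0:\nu\mathbf 1\in\mathcal C^D\}.
\end{equation}

\begin{theorem}\label{thm:D}
In the model of Section \ref{sec:model} with $\mathcal C=\mathcal C^D$, the process $\mathbf X$ is positive recurrent whenever $\lambda<\lambda_N^D$. At the rate $\lambda_N^D$ the maximal voltage drop is attained, that is, $V_N(\lambda_N^D\mathbf 1)=b$. Furthermore,
\[
N^2\lambda_N^D=\lambda_c^D+O(1/N),\qquad\text{where}\quad
\lambda_c^D:=\frac{\pi}{2r}\erfi^2\left(\sqrt{\ln\frac{1}{1-\Delta}}\right).
\]
\end{theorem}

\subsection{Comparison of stability regions}

\begin{theorem}\label{thm:P}
The ratio $P(\Delta):=\lambda_c^D/\lambda_c^L$ is strictly decreasing on $(0,1)$. It tends to $1$ as $\Delta\downarrow0$, and $P(\frac12)=\frac\pi6\erfi^2(\sqrt{\ln2})\approx0.77$.
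\end{theorem}

\section{Proof of Theorem \ref{thm:L}}\label{sec:proofL}

We first prove a stability lemma that serves both power flow models, and then apply it to $\mathcal C^L$.

\subsection{Stability of the queuing model}

We use Foster's criterion in the following form. Consider an irreducible Markov process on a countable set, with generator $Q$, bounded total jump rates, and finitely many possible jumps from each state. If some function $F\geq0$ satisfies $QF\le-1$ outside a finite set, then the process is positive recurrent. This is the discrete-time criterion (\cite{Foster}; see \cite[Chapter 5]{Bremaud}) applied to the uniformized chain.

\begin{lemma}[cf.\ \cite{SS}]\label{lem:stability}
If $\mathcal C\subset\mathbb R_+^N$ is compact and contains $\nu\mathbf 1$ for some $\nu>\lambda$, then $\mathbf X$ is positive recurrent.
\end{lemma}

\begin{proof}
Fix a state $\mathbf x$ and write $\mathbf p=\mathbf p(\mathbf x)$. For $x_j>0$, the function $y\mapsto x_jU(y/x_j)$ is concave and has slope $\nu^{-\alpha}x_j^\alpha$ at $y=\nu$. Since $\nu\mathbf 1$ is a candidate in \eqref{eq:fair},
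\begin{equation}\label{eq:tangent}
0\le\sum_{j:\,x_j>0}x_j\left[U\!\left(\frac{p_j}{x_j}\right)-U\!\left(\frac{\nu}{x_j}\right)\right]\le\nu^{-\alpha}\sum_jx_j^\alpha(p_j-\nu).
\end{equation}
In particular, in every state $\mathbf x\neq\mathbf 0$ some nonempty queue is served at a positive rate. Thus $\mathbf 0$ can be reached from every state. Every state can be reached from $\mathbf 0$ by arrivals, so $\mathbf X$ is irreducible. Its jump rates are bounded because $\mathcal C$ is bounded.

Let $F(\mathbf x)=\sum_j\sum_{m=1}^{x_j}m^\alpha$. By \eqref{eq:tangent},
\[
QF(\mathbf x)=\sum_j\big[\lambda(x_j+1)^\alpha-p_jx_j^\alpha\big]\le\sum_j\big[\lambda(x_j+1)^\alpha-\nu x_j^\alpha\big].
\]
As $\lambda<\nu$, each summand on the right is bounded above and tends to $-\infty$ as $x_j\to\infty$. Hence $QF\le-1$ outside a finite set, and Foster's criterion applies.
\end{proof}

\subsection{Computation of $\lambda_N^L$}

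The set $\mathcal C^L$ is a simplex, so it is compact. It contains $\nu\mathbf 1$ exactly when $0\le rN(N+1)\nu\le b^2-1$. Lemma \ref{lem:stability} with $\nu=\lambda_N^L$ proves Theorem \ref{thm:L}.\qed

\section{Proof of Theorem \ref{thm:D}}\label{sec:proofD}

The proof has three steps. We obtain stability from compactness, express the voltages in terms of the currents, and evaluate a Riemann sum.

\subsection{Compactness of the constraint set $\mathcal C^D$}

The set $\mathcal C^D$ is closed because $V_N$ is continuous. It is bounded because, by \eqref{eq:monotone}, its elements satisfy $rp_j\le V_j(V_{j+1}-V_j)\le b(b-1)$. The supremum in \eqref{eq:threshold} is therefore finite and attained, and Lemma \ref{lem:stability} with $\nu=\lambda_N^D$ gives positive recurrence for $\lambda<\lambda_N^D$.

If $V_N(\lambda_N^D\mathbf 1)$ were smaller than $b$, then by continuity a larger rate would be feasible. Hence $V_N(\lambda_N^D\mathbf 1)=b$. Since $V_N(\mathbf 0)=1<b$, we also have $\lambda_N^D>0$.

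\subsection{Approximation of the voltages in terms of the currents}

From now on $V_j=V_j(\lambda_N^D\mathbf 1)$, so that $1\le V_j\le V_N=b$. Put
\[
h:=\sqrt{r\lambda_N^D},\qquad s_j:=\frac{V_j-V_{j-1}}{h}\quad(0\le j\le N),\qquad\delta_j:=s_{j+1}-s_j\quad(0\le j<N).
\]
Then $s_0=0$, and the recursion \eqref{eq:distflow} says that
\begin{equation}\label{eq:h}
h=V_j\delta_j .
\end{equation}
Substituting this into $V_{j+1}=V_j+hs_{j+1}$ gives
\begin{equation}\label{eq:ratio}
\frac{V_{j+1}}{V_j}=1+s_{j+1}\delta_j .
\end{equation}

By \eqref{eq:h} we have $h/b\le\delta_j\le h$, and so $jh/b\le s_j\le jh$. Consequently $b-1=h\sum_{j=1}^Ns_j\ge(Nh)^2/(2b)$. This means that $Nh\le K:=\sqrt{2b(b-1)}$, and therefore
\begin{equation}\label{eq:mesh}
0\le s_j\le K,\qquad 0<\delta_j\le K/N .
\end{equation}

Now take logarithms in \eqref{eq:ratio}. Using \eqref{eq:mesh}, the bound $|\ln(1+y)-y|\le y^2/2$ for $y\ge0$, and the identity $s_{j+1}\delta_j=\frac12(s_{j+1}^2-s_j^2)+\frac12\delta_j^2$, we find
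\[
\ln V_{j+1}-\ln V_j=\tfrac12\big(s_{j+1}^2-s_j^2\big)+O(1/N^2).
\]
Summing from $V_0=1$ and $s_0=0$ yields $\ln V_j=\frac12s_j^2+O(1/N)$ for $0\le j\le N$. Since the $s_j$ are bounded and $\ln V_N=\ln b>0$, it follows that
\begin{equation}\label{eq:energy}
V_j=e^{s_j^2/2}+O(1/N),\qquad s_N=\sqrt{2\ln b}+O(1/N).
\end{equation}

\subsection{Computation of the limit of $N^2\lambda_N^D$}

By \eqref{eq:mesh}, the points $s_0<\cdots<s_N$ partition $[0,s_N]\subset[0,K]$ with mesh at most $K/N$. The function $e^{s^2/2}$ is Lipschitz on $[0,K]$. Summing \eqref{eq:h} over $j$ and using \eqref{eq:energy}, we thus obtain
\[
Nh=\sum_{j=0}^{N-1}V_j\delta_j=\sum_{j=0}^{N-1}e^{s_j^2/2}(s_{j+1}-s_j)+O(1/N)=\int_0^{\sqrt{2\ln b}}e^{s^2/2}\,ds+O(1/N).
\]
The substitution $s=\sqrt2\,u$ shows that
\begin{equation}\label{eq:integral}
\int_0^{\sqrt{2\ln b}}e^{s^2/2}\,ds=\sqrt{\frac\pi2}\,\erfi\big(\sqrt{\ln b}\big)=\sqrt{r\lambda_c^D}.
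\end{equation}
Hence $N^2\lambda_N^D=(Nh)^2/r=\lambda_c^D+O(1/N)$, which proves Theorem \ref{thm:D}.\qed

\begin{appendices}

\section{Equivalence for the Distflow model}\label{app:equivalence}

In practice it is the voltage at the root that is prescribed. Choose units in which it equals $b$, so that the constraint asks for a voltage of at least $1$ at the far end. For $y\ge1$, let $v_j(y)$ solve the recursion in \eqref{eq:distflow} with initial values $v_{-1}=v_0=y$. As before, $v_j(y)$ is nondecreasing in $j$ and continuous in $y$.

The next result is \cite[Proposition 2.1]{CCJSVZ}, where the approach is attributed to Vasmel. We give a finite-difference version of that argument. It is not used in the proofs of the theorems.

\begin{proposition}
Let $0<\Delta\le\frac12$ and $\mathbf p\in\mathbb R_+^N$. Then $\mathbf p\in\mathcal C^D$ if and only if $v_N(y)=b$ for some $y\ge1$.
\end{proposition}

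\begin{proof}
If $\mathbf p\in\mathcal C^D$, then $v_N(1)\le b\le v_N(b)$, and the intermediate value theorem provides $y$.

Conversely, suppose that $v_N(y)=b$. Write $v_n=v_n(y)$ and $e_n=v_n-V_n$. Summing the recursion twice gives $v_n=y+\sum_{j=0}^{n-1}(n-j)rp_j/v_j$, and the same formula holds for $V_n$ with $y=1$. Subtracting the two,
\[
e_n=(y-1)-\sum_{j=0}^{n-1}(n-j)\frac{rp_j}{v_j}\cdot\frac{e_j}{V_j},\qquad 0\le n\le N.
\]
If $0\le e_j\le y-1$ for all $j<n$, then the last sum lies between $0$ and $(y-1)(v_n-y)$. Since $v_n-y\le b-1\le1$, we get $0\le e_n\le y-1$. By induction $e_N\ge0$, that is, $V_N\le b$.
\end{proof}

\section{Comparison of stability regions}\label{app:comparison}

\begin{proof}[Proof of Theorem \ref{thm:P}]
For $v>1$, define
\[
w(v):=\frac{v}{\sqrt{v^2-1}},\qquad\rho(v):=\left(\frac{1-v^{-2}}{2\ln v}\right)^{1/2}=\left(\int_0^1v^{-2t}\,dt\right)^{1/2}.
\]
The last expression shows that $\rho$ is continuous and strictly decreasing, with limit $1$ as $v\downarrow1$. Substituting $v=e^{s^2/2}$ in \eqref{eq:integral}, we have
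\[
\sqrt{r\lambda_c^D}=\int_1^b\frac{dv}{\sqrt{2\ln v}}=\int_1^b\rho(v)w(v)\,dv,\qquad\sqrt{r\lambda_c^L}=\sqrt{b^2-1}=\int_1^bw(v)\,dv .
\]
Thus $\sqrt P$ is the average of $\rho$ over $(1,b)$ with respect to the positive weight $w$. It follows that $\rho(b)<\sqrt P<1$, so $P\to1$ as $b\downarrow1$. Moreover,
\[
\frac{d}{db}\sqrt P=\frac{w(b)\big(\rho(b)-\sqrt P\big)}{\sqrt{b^2-1}}<0 .
\]
Since $b$ increases strictly with $\Delta$, the ratio $P$ is strictly decreasing in $\Delta$. Setting $b=2$ gives the value at $\Delta=\frac12$.
\end{proof}

\end{appendices}

\end{document}
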